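# A Sharp Logarithmic Lower Bound for Hüsler–Reiss Approximation of Elliptical Block Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flury, Hannig and Smith proved asymptotic normality of the block maxima estimator of the Hüsler–Reiss parameter for Gaussian data. Their conditions limit the number $k$ of blocks to $O((\ln m)^2)$, where $m$ is the block size. We ask whether another population, normalization or estimator would allow more blocks. We consider bivariate elliptical triangular arrays with a fixed radial distribution whose maxima converge to a Hüsler–Reiss distribution with parameter $\lambda\in(0,\infty)$. Let $D_m$ be the uniform distance from the copula of a block maximum to the nearest Hüsler–Reiss copula. With no smoothness or second-order assumption, we prove
$$\limsup_{m\to\infty}D_m\ln m\ \ge\ \frac{\gamma\,\lambda\phi(\lambda)}{2\Phi(\lambda)},\qquad \gamma\approx0.236,$$
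and we show that the Gaussian array attains equality. Hence a fitted Hüsler–Reiss copula cannot be accurate to order $k^{-1/2}$ along all block sizes when $k/(\ln m)^2\to\infty$. The limit superior cannot be replaced by a limit inferior. We also treat approximation by arbitrary max-stable copulas. For $\delta$ decreasing to zero with $\delta(t+1)\sim\delta(t)$, some array of this kind attains the rate $\delta(\ln m)$ if and only if $\int^\infty\delta=\infty$.

## 1 Introduction

The block maxima method fits a max-stable distribution to the maxima of $k$ blocks of $m$ observations. The fit has a sampling error of order $k^{-1/2}$ and an approximation error that depends on $m$. The second error therefore decides how many blocks are useful. Dombry and Ferreira (2019) studied this balance in one dimension. Flury, Hannig and Smith (2024) studied it for the Hüsler–Reiss distribution $H_\lambda(x,y)=e^{-G(x,y,\lambda)}$, where
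$$G(x,y,\lambda)=e^{-x}\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)+e^{-y}\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)=\max_{r\in\mathbb R}\big\{e^{-x}\Phi(r)+e^{-y}\Phi(2\lambda-r)\big\}.\tag{1}$$
Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and we write $\bar\Phi=1-\Phi$.

The law $H_\lambda$ is the limit of the maxima of $m$ standard normal pairs with correlation $\rho_m$ when $(1-\rho_m)\ln m\to\lambda^2$ (Hüsler and Reiss, 1989). Define $b_m$ by $b_m=m\phi(b_m)$ and put $\lambda_m=b_m\sqrt{(1-\rho_m)/(1+\rho_m)}$. Theorem 2 of Flury, Hannig and Smith assumes that $\lambda\in(0,\infty)$, that $k,m\to\infty$, and that $\sqrt k/b_m^2$ and $\sqrt k(\lambda-\lambda_m)$ have finite limits. It gives a maximum likelihood estimator $\hat\lambda$ for which $\sqrt k(\hat\lambda-\lambda)$ is asymptotically normal. Since $b_m^2\sim2\ln m$, only $O((\ln m)^2)$ blocks are allowed.

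Is this restriction a peculiarity of Gaussian data? The univariate theory suggests that it might be. Normal maxima converge at rate $1/\ln m$ (Hall, 1979), but the rate improves after squaring (Hall, 1980) or with a penultimate approximation (Cohen, 1982). Exponential maxima converge at rate $1/m$. Moreover, $H_\lambda$ arises from elliptical arrays with any radial distribution in the Gumbel domain of attraction (Hashorva, 2005, 2013), so there are many other populations to try.

To state our answer, let $R>0$ be a random variable whose law does not depend on $m$. Let $\Theta$ be an independent uniform angle and put $X_\theta=R\cos(\Theta-\theta)$. In an *elliptical array*, a block of size $m$ consists of $m$ independent copies of $(X_0,X_{\theta_m})$, where $\theta_m\in[0,\pi]$ and $\rho_m=\cos\theta_m$. The Gaussian array has $R^2\sim\chi^2_2$. Our only assumption is the following.

**(A)** After a linear normalization, the componentwise block maxima converge in distribution to $H_\lambda$, with $\lambda\in(0,\infty)$.

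Transform each of the two maxima to be exactly standard Gumbel, and call their joint distribution function $F_m$. This is their copula on the Gumbel scale, so it contains no marginal error. With $\|\cdot\|$ the supremum norm, set
$$D_m=\inf_{\mu\in[0,\infty]}\|F_m-H_\mu\|,\qquad D_m^*=\inf_H\|F_m-H\|,$$
where $H$ ranges over all max-stable distribution functions with standard Gumbel margins. Under (A), $D_m^*\le D_m\le\|F_m-H_\lambda\|\to0$. Finally, let
$$\gamma=\min_{c\in\mathbb R}\max_{s>0}se^{-s}|\ln s-c|,\qquad \kappa(\lambda)=\frac{\gamma\lambda\phi(\lambda)}{2\Phi(\lambda)}.$$

We prove that every elliptical array satisfying (A) has $\limsup D_m\ln m\ge\kappa(\lambda)$, and that the Gaussian array has $D_m\ln m\to\kappa(\lambda)$. In this sense the Gaussian array is optimal, including the constant. We also determine which regularly decreasing rates are possible for $D_m^*$.

Earlier work on these rates treats a specified population and a specified approximation. For Gaussian arrays, Liao and Peng (2014) obtained uniform rates under linear normalization. Hashorva, Peng and Weng (2016) gave pointwise expansions under a second-order condition on $\rho_m$. Frick and Reiss (2013) studied penultimate approximations on the copula scale, and Zhou and Peng (2016) found that taking powers does not improve the rate for $\lambda\in(0,\infty)$. For elliptical arrays, Liao, Weng and Peng (2016) gave expansions under second-order regular variation in the Weibull domain, where the limit is not Hüsler–Reiss. We know of no earlier lower bound that covers all radial distributions satisfying (A).

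The proof rests on two facts about elliptical laws. First, $\rho_m$ must tend to one, and each increase of $\ln(1/(1-\rho_m))$ requires a proportional departure from max-stability. Second, an accurate Hüsler–Reiss approximation requires $1-\rho_m$ to be small already. The two requirements balance at the rate $1/\ln m$. Our main tool is a quantitative relative of the theorem of Hult and Lindskog (2002) linking tail dependence of elliptical laws to regular variation. It rests on a convolution equation of the type studied by Choquet and Deny (1960) and Lau and Rao (1982).

Section 2 computes the Gaussian constant. Section 3 proves the lower bounds for general arrays. Section 4 gives the consequences for estimation. The appendix contains an integral identity and the construction of our examples.

## 2 Approximation Under the Gaussian Model

We begin with notation and a lemma that apply to every elliptical array. Let $S(u)=\mathbb P(X_0>u)$. This function is continuous, and it is strictly decreasing for $u>0$ as long as it is positive. For $t\ge1$, define $q(t)>0$ by $S(q(t))=e^{-t}$. Parametrize the angle by $\sigma=\sin^2(\theta/2)$, so that $\sigma_m=(1-\rho_m)/2$. Put
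$$\chi(t,\sigma)=\mathbb P\big(X_\theta>q(t)\mid X_0>q(t)\big),$$
$$\ell_m(x,y)=m\,\mathbb P\big(X_0>q(\ln m+x)\ \text{ or }\ X_{\theta_m}>q(\ln m+y)\big).$$
Then $\ell_m(x,x)=e^{-x}\{2-\chi(\ln m+x,\sigma_m)\}$.

The threshold corresponding to $x$ in $F_m$ is exceeded with probability $1-\exp(-e^{-x}/m)$. Also, $(1-p)^m=e^{-mp}+O(1/m)$ uniformly in $p\in[0,1]$. Hence, for $0\le L\le\frac14\ln m$,
$$F_m(x,y)=e^{-\ell_m(x,y)}+O(e^{2L}/m)\qquad\text{on }[-L,L]^2.\tag{2}$$
Outside this square, any two distribution functions with standard Gumbel margins differ by at most $e^{-L}$.

The maxima over $s$ of $se^{-s}(c-\ln s)$ and of $se^{-s}(\ln s-c)$ are continuous and strictly monotone in $c$, in opposite directions. They agree at one value $c_0$, where both equal $\gamma$. Let $s_1<s_2$ be points at which they are attained. Adding the two resulting equations gives
$$h:=\ln(s_2/s_1)=\gamma\big(e^{s_1}/s_1+e^{s_2}/s_2\big).\tag{3}$$
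Numerically, $c_0\approx-0.177$, $s_1\approx0.23$, $s_2\approx2.09$ and $\gamma\approx0.236$. Define $x_i$ by $2\Phi(\lambda)e^{-x_i}=s_i$, so that $x_1-x_2=h$.

**Lemma 1.** *Assume (A) and write $t=\ln m$.*

*(a) Locally uniformly in $x$, we have $\chi(t+x,\sigma_m)\to2\bar\Phi(\lambda)$ and $\chi(t+x,\sigma_m)-\chi(t,\sigma_m)=O(D_m^*+1/m)$.*

*(b) If $x_{i,m}\to x_i$ for $i=1,2$, then*
$$|\chi(t+x_{1,m},\sigma_m)-\chi(t+x_{2,m},\sigma_m)|\le\big\{2\Phi(\lambda)h/\gamma+o(1)\big\}D_m^*+O(1/m).$$

*Proof.* The convergence follows from (2). Choose a max-stable $H$ with $\|F_m-H\|\le D_m^*+1/m$. Its diagonal is $H(x,x)=\exp(-\eta_me^{-x})$, and $\eta_m\to2\Phi(\lambda)$. Put $s=2\Phi(\lambda)e^{-x}$. By (2) and the mean value theorem,
$$|2-\chi(t+x,\sigma_m)-\eta_m|\le(1+o(1))\,2\Phi(\lambda)\frac{e^s}{s}\,\big\{D_m^*+O(1/m)\big\}$$
locally uniformly in $x$. Apply this at two points and use the triangle inequality, together with (3) for part (b). ∎

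**Theorem 1.** *For the Gaussian array with $(1-\rho_m)\ln m\to\lambda^2\in(0,\infty)$,*
$$\lim_{m\to\infty}D_m\ln m=\lim_{m\to\infty}D_m^*\ln m=\kappa(\lambda).$$

*Proof.* Write $b=b_m$, $z=(x+y)/2$, $d=x-y$, and
$$g(\nu)=\frac{\partial}{\partial\nu}G(x,y,\nu)=2e^{-z}\phi(\nu)e^{-d^2/(8\nu^2)}.$$
We may restrict to $|x|,|y|\le3\ln b$ at a cost of $b^{-3}$. Let $O^*$ denote $O$ up to powers of $\ln b$.

Put $u(x)=q(\ln m+x)$. Then $u'=\bar\Phi(u)/\phi(u)=u^{-1}-u^{-3}+O(u^{-5})$ and $u(0)=b+O(b^{-3})$. Therefore
$$u(x)=b+x/b+O^*(b^{-3}),\qquad bu'(x)=1-(x+1)/b^2+O^*(b^{-4}),$$
and $m\phi(u(x))=e^{-x}/u'(x)$. Writing $u=u(x)$ and $v=u(y)$, we obtain the following, each with relative error $O^*(b^{-4})$:
$$\frac{u+v}{2b}=1+\frac z{b^2},\qquad b(u-v)=d\Big(1-\frac{z+1}{b^2}\Big),\qquad \frac mb\sqrt{\phi(u)\phi(v)}=e^{-z}\Big(1+\frac{z+1}{b^2}\Big).$$

The derivative of the bivariate normal distribution function with respect to the correlation is the density (Plackett, 1954). Integrate this over correlations from $\rho_m$ to $1$, written as $(b^2-\nu^2)/(b^2+\nu^2)$. This gives
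$$\ell_m(x,y)=e^{-\min(x,y)}+\frac{2m\sqrt{\phi(u)\phi(v)}}{b\sqrt{2\pi}}\int_0^{\lambda_m}\exp\Big\{-\frac{(u+v)^2\nu^2}{8b^2}-\frac{b^2(u-v)^2}{8\nu^2}\Big\}\frac{d\nu}{1+\nu^2/b^2}.$$
Including its prefactor, the integrand equals
$$g(\nu)\Big\{1+\frac{z+1}{b^2}\Big(1-\nu^2+\frac{d^2}{4\nu^2}\Big)\Big\}+O^*(b^{-4}e^{-z}).$$
The error is uniform in $\nu$ because $p^je^{-p/2}$ is bounded for $p=d^2/(8\nu^2)\ge0$ and $j\le2$. Now $g(\nu)\{1-\nu^2+d^2/(4\nu^2)\}$ is the derivative of $\nu g(\nu)$, so
$$\ell_m(x,y)=G(x,y,\lambda_m)+b^{-2}(z+1)\lambda_mg(\lambda_m)+O^*(b^{-4}e^{-z}).\tag{4}$$
The correction term agrees with Theorem 2.1 of Hashorva, Peng and Weng (2016) once their marginal terms are removed. We need the uniform version just derived.

For the lower bound, take $x=y$ in (4). This gives
$$|\chi(\ln m+x_1,\sigma_m)-\chi(\ln m+x_2,\sigma_m)|\sim2h\lambda\phi(\lambda)/b^2.$$
By Lemma 1(b), $\liminf b^2D_m^*\ge\gamma\lambda\phi(\lambda)/\Phi(\lambda)=2\kappa(\lambda)$.

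For the upper bound, let
$$\mu_m=\lambda_m\big\{1+b^{-2}\big(1+\ln(2\Phi(\lambda_m))-c_0\big)\big\},\qquad s=2\Phi(\lambda_m)e^{-z}.$$
Both $\ell_m$ and $G$ are at least $e^{-z}$. So (2), (4) and a Taylor expansion give
$$|F_m(x,y)-H_{\mu_m}(x,y)|=b^{-2}\lambda_m\,g(\lambda_m)\,H_{\lambda_m}(x,y)\,|\ln s-c_0|+O(b^{-3}).$$
We have $g(\lambda_m)\le s\phi(\lambda_m)/\Phi(\lambda_m)$. Taking $r=\lambda_m$ in (1) shows that $H_{\lambda_m}(x,y)\le e^{-s}$. Hence $\limsup b^2D_m\le2\kappa(\lambda)$. The theorem follows from $b^2\sim2\ln m$. ∎

## 3 Approximation Under the Elliptical Model

We now allow an arbitrary radial distribution. Call $\delta:[0,\infty)\to(0,\infty)$ a *rate function* if it is nonincreasing, tends to zero, and satisfies $\delta(t+1)/\delta(t)\to1$. Then $\delta(t+x)\sim\delta(t)$ locally uniformly in $x$, and $\delta(t)=e^{-o(t)}$.

**Theorem 2.** *Every elliptical array satisfying (A) has*
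$$\limsup_{m\to\infty}D_m\ln m\ge\kappa(\lambda).$$

**Theorem 3.** *Fix $\lambda\in(0,\infty)$.*

*(i) Let $\delta$ be a rate function. There is an elliptical array satisfying (A) with $D_m^*=O(\delta(\ln m))$ if and only if $\int_0^\infty\delta(t)\,dt=\infty$.*

*(ii) For every positive sequence $\zeta_m=m^{-o(1)}$, there is an elliptical array satisfying (A) with $\liminf D_m/\zeta_m=0$.*

**Remark 1.** By Theorem 1, the constant in Theorem 2 is best possible for every $\lambda$. Theorem 3(ii) shows that the limit superior is needed. By Theorem 3(i), other max-stable families can reach $1/(\ln m\,\ln\ln m)$ for suitable arrays, but they never reach $(\ln m)^{-1-\epsilon}$ with $\epsilon>0$.

Assume (A) throughout the next four lemmas. Put $V=\ln q$ and $a(t)=V(t+1)-V(t)$. Since $X_0$ is in the Gumbel domain of attraction,
$$a(t)\to0,\qquad \frac{V(t+x)-V(t)}{a(t)}\to x\quad\text{locally uniformly in }x\tag{5}$$
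(de Haan and Ferreira, 2006, Sections 1.1 and 1.2). In particular, $a(t+x)\sim a(t)$. Define
$$T_t(w)=e^tS(q(t)e^w),\qquad \varepsilon(t)=\sup_{s\ge0}|T_t(a(t)s)-e^{-s}|,$$
with $T_t(\infty)=0$. Thus $\varepsilon(t)\le1$ measures how far the excesses of $\ln X_0$ are from being exponential. By (5), $\varepsilon(t)\to0$.

With $\Delta=V(t+x)-V(t)$, we have
$$T_t(\Delta+w)=e^{-x}T_{t+x}(w),\qquad T_t(\Delta)=e^{-x}.\tag{6}$$
It follows that, for $x,w\ge0$,
$$|T_{t+x}(w)-e^{-w/a(t)}|=e^x\,|T_t(\Delta+w)-T_t(\Delta)e^{-w/a(t)}|\le2e^x\varepsilon(t).\tag{7}$$
Taking $x=1$ and $w=a(t+1)$ gives
$$a(t+1)/a(t)=1+O(\varepsilon(t)).\tag{8}$$

The next identity expresses joint exceedances through the marginal tail. Its kernel is integrable, which is why we need no smoothness of $R$. Let $Z=1/\cos^2\Psi$ with $\Psi$ uniform on $(0,\pi/2)$. Then $Z$ has density $1/(\pi z\sqrt{z-1})$ on $(1,\infty)$. Put $N(p)=-\frac12\ln(1-p)$ for $p<1$ and $N(p)=\infty$ otherwise.

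**Lemma 2.** *For $u>0$,*
$$\mathbb P(X_0>u,\,X_\theta>u)=\mathbb E\,S\big(ue^{N(\sigma Z)}\big).$$
*Equivalently, $\chi(t,\sigma)=\mathbb E\,T_t(N(\sigma Z))$.*

The proof is in the appendix. We also use the formula of Craig (1991) and two consequences obtained by differentiating it. For $\nu>0$,
$$\mathbb Ee^{-\nu^2Z/2}=2\bar\Phi(\nu),\qquad \mathbb EZe^{-\nu^2Z/2}=\frac{2\phi(\nu)}\nu,\qquad \mathbb EZ^2e^{-\nu^2Z/2}=2\phi(\nu)\Big(\frac1\nu+\frac1{\nu^3}\Big).\tag{9}$$
Define
$$\psi(a,\sigma)=\mathbb Ee^{-N(\sigma Z)/a}=\mathbb E(1-\sigma Z)_+^{1/(2a)}.$$
By Lemma 2,
$$|\chi(t,\sigma)-\psi(a(t),\sigma)|\le\varepsilon(t)\qquad\text{for all }\sigma\in[0,1].\tag{10}$$
If $a\to0$ and $\sigma/a\to\nu^2\in[0,\infty]$, then $\psi(a,\sigma)\to2\bar\Phi(\nu)$. Lemma 1(a) therefore gives
$$\sigma_m\sim\lambda^2a(\ln m).\tag{11}$$

We first show that an accurate max-stable approximation forces equally accurate exponential excesses.

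**Lemma 3.** *If $D_m^*=O(\delta(\ln m))$ for a rate function $\delta$, then $\varepsilon(t)=O(\delta(t))$.*

*Proof.* Suppose that $\varepsilon/\delta$ is unbounded.

*Choice of levels.* The numbers $M_n=\sup_{t\ge1}e^{-t/n}\varepsilon(t)/\delta(t)$ are finite and tend to infinity. Choose $t_n$ at which the expression is at least $M_n/2$. Write $\varepsilon_n=\varepsilon(t_n)$ and $a_n=a(t_n)$. Then $\delta(t_n)=o(\varepsilon_n)$ and $t_n\to\infty$. For each fixed integer $j$ and all large $n$,
$$\varepsilon(t_n+j)\le2e^{j/n}\,\varepsilon_n\,\delta(t_n+j)/\delta(t_n)\le3\varepsilon_n.$$
Define
$$f_n(s)=\{T_{t_n}(a_ns)-e^{-s}\}/\varepsilon_n,\qquad -\infty<s\le\infty.$$
Then $f_n(0)=f_n(1)=0$ and $\sup_{s\ge0}|f_n(s)|=1$.

*A growth bound.* Fix $j\in\mathbb Z$. By (8), for all large $n$,
$$a(t_n+j)=a_n\{1+O(|j|\varepsilon_n)\},\qquad \Delta_j:=V(t_n+j)-V(t_n)=a_n\{j+O(j^2\varepsilon_n)\},$$
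with constants that do not depend on $j$. By (6), $T_{t_n}(a_ns)=e^{-j}T_{t_n+j}(a_ns-\Delta_j)$. For $s\ge j+1$, the last argument is positive and equals
$$a(t_n+j)\,\{s-j+O(j^2\varepsilon_n)\}\{1+O(|j|\varepsilon_n)\}.$$
Using $\varepsilon(t_n+j)\le3\varepsilon_n$, we obtain a constant $C$, independent of $j$, such that
$$\sup_{s\ge j+1}|f_n(s)|\le C(1+j^2)e^{-j}\qquad\text{for }n\ge n_0(j).\tag{12}$$

*The limit equation.* Take $m=\lceil e^{t_n}\rceil$ and put $Y_n=N(\sigma_mZ)/a_n$. Put also $\chi_n=\chi(\ln m,\sigma_m)$, which tends to $\chi_\infty=2\bar\Phi(\lambda)$. By (5), the threshold $q(t_n)e^{a_ns}$ equals $q(\ln m+s+o(1))$. Lemmas 2 and 1(a) then give, locally uniformly in $s\in\mathbb R$,
$$\mathbb E\,T_{t_n}(a_n(s+Y_n))=\{\chi_n+O(\delta(t_n))\}\,T_{t_n}(a_ns).$$
Substitute the definition of $f_n$ and divide by $\varepsilon_n$:
$$\mathbb Ef_n(s+Y_n)-\chi_nf_n(s)=c_ne^{-s}+o(1),\qquad c_n=(\chi_n-\mathbb Ee^{-Y_n})/\varepsilon_n.$$
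Setting $s=0$ shows that $c_n$ is bounded.

By (11) and Scheffé's lemma, $Y_n$ converges in total variation to $Y=\lambda^2Z/2$. By (12), the $f_n$ are eventually uniformly bounded on each half-line $[-L,\infty]$. Hence, locally uniformly,
$$\chi_\infty f_n(s)=\mathbb Ef_n(s+Y)-c_ne^{-s}+o(1).$$
Since $Y$ has a density, the functions $s\mapsto\mathbb Ef_n(s+Y)$ are equicontinuous on compact sets. Along a subsequence, $c_n\to c$ and $f_n\to f$ locally uniformly. The limit is continuous and satisfies
$$\mathbb Ef(s+Y)=\chi_\infty f(s)+ce^{-s},\qquad f(0)=f(1)=0.$$
By (12), $|f(s)|\le C'(1+s^2)e^{-s}$. The same bound keeps the supremum of $|f_n|$ over $s\ge0$ from escaping to infinity, so $\sup_{s\ge0}|f(s)|=1$.

*The contradiction.* By (9), $Q(dy)=e^{-y}\,\mathbb P(Y\in dy)/\chi_\infty$ is a probability measure. It has a density, all moments, and a mean $\bar y>0$. The function
$$U(s)=e^sf(s)-cs/(\chi_\infty\bar y)$$
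has polynomial growth and satisfies $\int U(s+y)\,Q(dy)=U(s)$ on $\mathbb R$. So its Fourier transform, a tempered distribution, is annihilated by $\hat Q-1$, where $\hat Q$ is the characteristic function of $Q$. This smooth function vanishes only at the origin, and the zero is simple because $\bar y>0$. Thus $\hat U$ is a multiple of the Dirac mass, and $U$ is constant. Then $e^sf(s)$ is affine and vanishes at $0$ and $1$. Hence $f=0$, a contradiction. ∎

The next lemma limits how quickly $a(t)$, and hence $1-\rho_m$, can decrease. It is the source of the sharp constant.

**Lemma 4.** *Let $\delta$ be a rate function and suppose that $K=\limsup D_m^*/\delta(\ln m)<\infty$. Then $\int_0^\infty\delta=\infty$ and*
$$\ln\frac1{a(t)}\le\Big\{\frac K{\kappa(\lambda)}+o(1)\Big\}\int_0^t\delta(s)\,ds.$$

*Proof.* The function $\chi(t,\cdot)$ decreases continuously from $1$ to $0$. Choose $\sigma(t)$ with $\chi(t,\sigma(t))=2\bar\Phi(\lambda)$. As in (11), $\sigma(t)\sim\lambda^2a(t)$. For $x\in\{0,h\}$ put
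$$r_x(\sigma)=\chi(t+x,\sigma)-\psi(a(t),\sigma).$$
By Lemmas 2 and 3 and inequality (7), $r_x(\sigma)$ is the expectation of a function of $\sigma Z$ that does not otherwise depend on $\sigma$ and is uniformly $O(\delta(t))$. If $\sigma'/\sigma\to1$, the total variation distance between $\sigma Z$ and $\sigma'Z$ tends to zero. In that case
$$r_x(\sigma')-r_x(\sigma)=o(\delta(t)).\tag{13}$$

Take $m=\lceil e^{t-x_2}\rceil$. Then $t-\ln m\to x_2$ and $t+h-\ln m\to x_1$, so Lemma 1(b) gives
$$|r_h(\sigma_m)-r_0(\sigma_m)|=|\chi(t+h,\sigma_m)-\chi(t,\sigma_m)|\le\{2\Phi(\lambda)hK/\gamma+o(1)\}\,\delta(t).$$
The numbers $\sigma_m$, $\sigma(t)$ and $\sigma(t+h)$ are all asymptotic to $\lambda^2a(t)$. Since $\chi(t,\sigma(t))=\chi(t+h,\sigma(t+h))$, we get from (13)
$$\begin{aligned}\psi(a(t),\sigma(t))-\psi(a(t),\sigma(t+h))&=r_h(\sigma(t+h))-r_0(\sigma(t))\\&=r_h(\sigma_m)-r_0(\sigma_m)+o(\delta(t)).\end{aligned}$$
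When $a\to0$ and $\sigma/a\to\lambda^2$, bounded convergence and (9) give
$$\frac{\partial\psi}{\partial\ln\sigma}=-\mathbb E\Big[\frac{\sigma Z}{2a}(1-\sigma Z)_+^{1/(2a)-1}\Big]\to-\lambda\phi(\lambda).$$
The mean value theorem now yields
$$|\ln\sigma(t+h)-\ln\sigma(t)|\le\{K/\kappa(\lambda)+o(1)\}\,h\,\delta(t).$$
Sum this along an arithmetic progression with step $h$, using $h\delta(t)\sim\int_t^{t+h}\delta$. Since $\sigma(t)\to0$, the integral of $\delta$ must diverge. The stated bound follows from $\sigma(t)\sim\lambda^2a(t)$ and $a(t+x)\sim a(t)$. ∎

So far we have used only max-stability. The last lemma uses the Hüsler–Reiss form. Its idea is that the copula at angle $\theta$ determines the diagonal of the copula at angle $2\theta$.

**Lemma 5.** *If $D_m=O(\delta(\ln m))$ for a rate function $\delta$, then $a(\ln m)=O(\delta(\ln m))$.*

*Proof.* Write $t=\ln m$, $\theta=\theta_m$, $a=a(t)$ and $\delta=\delta(t)$. Let
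$$A=\{X_\theta>q(t)\},\qquad A'=\{X_{-\theta}>q(t)\},\qquad B=\{X_0>q(t+x)\}.$$
For any three events,
$$\mathbb P(A\cup B)+\mathbb P(A'\cup B)-\mathbb P(B)\ge\mathbb P(A\cup A'),$$
with equality if $A\cap A'\subset B\subset A\cup A'$. Because $X_\theta+X_{-\theta}=2X_0\cos\theta$, these inclusions hold when $q(t+x)=q(t)/\cos\theta$. By (5) and (11), this happens at some $x=2\lambda^2+o(1)$.

By symmetry, $\mathbb P(A'\cup B)=\mathbb P(A\cup B)$. The angle $2\theta$ corresponds to $\sigma_m'=4\sigma_m(1-\sigma_m)$. Thus, for large $m$,
$$2-\chi(t,\sigma'_m)=\min_{0\le x\le3\lambda^2}\{2\ell_m(x,0)-e^{-x}\}.\tag{14}$$

Choose $\mu$, depending on $m$, with $\|F_m-H_\mu\|=O(\delta)$. Then $\mu\to\lambda$, and by (2), $\ell_m=G(\cdot,\cdot,\mu)+O(\delta)$ on compact sets. The function $2G(x,0,\mu)-e^{-x}$ has derivative $e^{-x}\{1-2\Phi(\mu-x/(2\mu))\}$. Its minimum is therefore at $x=2\mu^2$, where it equals $2\Phi(2\mu)$. Combining (14), (10) and Lemma 3, we find
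$$\psi(a,\sigma_m)=2\bar\Phi(\mu)+O(\delta),\qquad \psi(a,\sigma'_m)=2\bar\Phi(2\mu)+O(\delta).\tag{15}$$

Uniformly in $y\ge0$, we have $(1-2ay)_+^{1/(2a)}=e^{-y}(1-ay^2)+O(a^2)$. With (9), this gives, locally uniformly in $\nu>0$,
$$\psi(a,a\nu^2)=2\bar\Phi\big(\nu+\tfrac14a(\nu^3+\nu)\big)+O(a^2).$$
Let $\nu=\sqrt{\sigma_m/a}$, which tends to $\lambda$. Then $\sqrt{\sigma_m'/a}=2\nu-a\nu^3+O(a^2)$, and (15) becomes
$$\mu=\nu+\tfrac14a\nu^3+\tfrac14a\nu+O(a^2+\delta),\qquad 2\mu=2\nu+a\nu^3+\tfrac12a\nu+O(a^2+\delta).$$
Subtracting twice the first equation from the second gives $a\nu^3/2=O(a^2+\delta)$. Since $a\to0$, it follows that $a=O(\delta)$. ∎

*Proof of Theorem 2.* We may assume that $\bar K=\limsup D_m\ln m$ is finite. Take $\delta(t)=1/(1+t)$. By Lemma 5,
$$\ln(1/a(\ln m))\ge\ln\ln m-O(1).$$
By Lemma 4 and $D_m^*\le D_m$,
$$\ln(1/a(\ln m))\le\{\bar K/\kappa(\lambda)+o(1)\}\ln\ln m.$$
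Hence $\bar K\ge\kappa(\lambda)$. ∎

*Proof of Theorem 3.* Necessity in (i) is part of Lemma 4. For sufficiency, apply Lemma 6 of the appendix with $\beta(\tau)=\delta(2\tau)$.

For (ii), put $t_0=0$. Choose integers $m_j$ so large that $t_j=\ln m_j\ge\max(8t_{j-1},j)$ and
$$m_j^{-1/100}+m_j^{-1/(4j)}\le\zeta_{m_j}/j.$$
Let $\beta=1/j$ on $(2t_{j-1},t_j/2)$ for each $j\ge1$, and let $\beta=0$ elsewhere. Then $\beta\to0$ and $\int\beta=\infty$. Moreover, $\beta$ vanishes on $[t_j/2,2t_j]$, and $\int_0^{t_j/2}\beta\ge t_j/(4j)$. Lemma 6 gives $D_{m_j}=O(\zeta_{m_j}/j)$. ∎

## 4 Implications for the Choice of Block Size

**Corollary 1.** *Consider $k=k_m$ blocks from an elliptical array satisfying (A). Let $\hat\lambda$ be any estimator with values in $[0,\infty]$.*

*(i) If $\sqrt k\,\|H_{\hat\lambda}-F_m\|$ is bounded in probability, then $\liminf k/(\ln m)^2<\infty$.*

*(ii) For the Gaussian array, the conclusion strengthens to $k=O((\ln m)^2)$. This remains true if $H_{\hat\lambda}$ is replaced by any estimated max-stable distribution with standard Gumbel margins.*

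*(iii) For the Gaussian array, under the conditions of Theorem 2 of Flury, Hannig and Smith (2024), their estimator makes $\sqrt k\,\|H_{\hat\lambda}-F_m\|$ bounded in probability.*

*Proof.* For every sample, the error is at least $D_m$, or at least $D_m^*$ for a general max-stable fit. Parts (i) and (ii) follow from Theorems 2 and 1.

For (iii), their theorem and its hypotheses make $\hat\lambda-\lambda$, $\lambda-\lambda_m$ and $b_m^{-2}$ all $O_p(k^{-1/2})$. The proof of Theorem 1 gives $\|F_m-H_{\lambda_m}\|=O(b_m^{-2})$. The bounds on $g$ and $H$ in that proof also show that $H_\mu$ is Lipschitz in $\mu$ for the supremum norm. ∎

Allowing the fitted margins to be wrong as well cannot improve the order. A copula is 1-Lipschitz in each argument. So any distribution function with a Hüsler–Reiss copula is at distance at least $D_m/3$ from the law of the untransformed maxima.

Thus the restriction $k=O((\ln m)^2)$ of Flury, Hannig and Smith has the right order for estimating the distribution of a block maximum. No elliptical population satisfying (A) permits a larger order along all block sizes.

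Two qualifications apply. First, our bounds concern the fitted distribution. We make no claim about $\sqrt k(\hat\lambda-\lambda)$ by itself, whose centering depends on how $\rho_m$ is tuned. Second, the optimal constant is small: $\kappa(0.5)\approx0.030$ and $\kappa(1)\approx0.034$. Once the margins are fitted correctly, the leading approximation error in the Gaussian copula is modest, although it decays very slowly.

## References

Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 799–801.

Cohen, J. P. (1982). The penultimate form of approximation to normal extremes. *Adv. Appl. Probab.* 14, 324–339.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*, 571–575.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

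Demarta, S. and McNeil, A. J. (2005). The $t$ copula and related copulas. *Int. Stat. Rev.* 73, 111–129.

Dombry, C. and Ferreira, A. (2019). Maximum likelihood estimators based on the block maxima method. *Bernoulli* 25, 1690–1723.

Flury, H., Hannig, J. and Smith, R. (2024). Asymptotic theory for estimation of the Hüsler–Reiss distribution via block maxima method. arXiv:2405.15649.

Frick, M. and Reiss, R.-D. (2013). Expansions and penultimate distributions of maxima of bivariate normal random vectors. *Statist. Probab. Lett.* 83, 2563–2568.

Hall, P. (1979). On the rate of convergence of normal extremes. *J. Appl. Probab.* 16, 433–439.

Hall, P. (1980). Estimating probabilities for normal extremes. *Adv. Appl. Probab.* 12, 491–500.

Hashorva, E. (2005). Elliptical triangular arrays in the max-domain of attraction of Hüsler–Reiss distribution. *Statist. Probab. Lett.* 72, 125–135.

Hashorva, E. (2013). Minima and maxima of elliptical arrays and spherical processes. *Bernoulli* 19, 886–904.

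Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a Hüsler–Reiss model. *Methodol. Comput. Appl. Probab.* 18, 181–196.

Hult, H. and Lindskog, F. (2002). Multivariate extremes, aggregation and dependence in elliptical distributions. *Adv. Appl. Probab.* 34, 587–608.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7, 283–286.

Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā A* 44, 72–90.

Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the Hüsler–Reiss distribution. *Stat. Interface* 7, 351–362.

Liao, X., Weng, Z. and Peng, Z. (2016). Second-order asymptotics on distributions of maxima of bivariate elliptical arrays. arXiv:1608.02091.

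Nikoloulopoulos, A. K., Joe, H. and Li, H. (2009). Extreme value properties of multivariate $t$ copulas. *Extremes* 12, 129–148.

Pickands, J. (1981). Multivariate extreme value distributions. *Bull. Int. Statist. Inst.* 49, 859–878.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Zhou, W. and Peng, Z. (2016). Asymptotic behaviors of bivariate Gaussian powered extremes. arXiv:1610.06823.

## Appendix A: Technical Proofs

*Proof of Lemma 2.* The cases $\sigma\in\{0,1\}$ are immediate. By conditioning on $R$ and rescaling, we may assume that $R=1$. Then $S(u)=\pi^{-1}\arccos u$ on $[0,1]$, and both sides vanish for $u\ge\sqrt{1-\sigma}$. For smaller $u$, the left side is $\pi^{-1}(\arccos u-\theta/2)$. Substituting $y=1-\sigma Z$, the right side is
$$\frac1\pi\int_{u^2}^{1-\sigma}\arccos\Big(\frac u{\sqrt y}\Big)\frac{\sqrt\sigma\,dy}{\pi(1-y)\sqrt{1-\sigma-y}}.$$
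Its derivative in $u$ is
$$-\frac{\sqrt\sigma}{\pi^2}\int_{u^2}^{1-\sigma}\frac{dy}{(1-y)\sqrt{(1-\sigma-y)(y-u^2)}}=-\frac1{\pi\sqrt{1-u^2}}.$$
Here we used $\int_p^r(1-y)^{-1}\{(r-y)(y-p)\}^{-1/2}dy=\pi\{(1-p)(1-r)\}^{-1/2}$ for $p<r<1$. The left side has the same derivative, so the two sides agree. ∎

Our examples have Pareto-like radial tails with a slowly increasing index. Their max-stable approximation is the extreme value limit of the $t$ copula (Demarta and McNeil, 2005). That limit is known to approach the Hüsler–Reiss copula as the index grows and the correlation tends to one at a matching rate (Nikoloulopoulos, Joe and Li, 2009). We prove the uniform estimates that we need.

**Lemma 6.** *Let $\beta\ge0$ be bounded and measurable on $[0,\infty)$, with $\beta(\tau)\to0$ and $\int_0^\infty\beta=\infty$. Put*
$$\alpha(\tau)=\exp\int_0^\tau\beta(s)\,ds,\qquad W(\tau)=\int_0^\tau\frac{ds}{\alpha(s)},\qquad R=e^{W(\xi)},$$
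*where $\xi$ is standard exponential. For every $\lambda\in(0,\infty)$ there are angles $\theta_m$ such that (A) holds and*
$$D_m^*=O(B),\qquad D_m=O\big(B+1/\alpha(t/2)\big),$$
*where $t=\ln m$ and $B=e^{-t/100}+\sup_{t/2\le\tau\le2t}\beta(\tau)$.*

*Proof.* Let $\Theta$ take values in $(-\pi/2,3\pi/2]$. Let $\Pi_\alpha$ be the distribution function on $(-\pi/2,\pi/2)$ with density proportional to $\cos^\alpha\omega$.

*The conditional angle.* Given $X_0>e^{W(\tau)}$, the density of $\Theta$ is proportional to $p_\tau(\omega)=e^{-y}$. Here $y$ solves $W(\tau+y)-W(\tau)=-\ln\cos\omega$, and $y=\infty$ if there is no solution. Put $y'=-\alpha(\tau)\ln\cos\omega$. For finite $y$,
$$y'=\int_0^y\frac{\alpha(\tau)}{\alpha(\tau+s)}\,ds\le y.$$
For $y=\infty$, $y'$ is at least this integral.

Let $\tau\in[t/2,3t/2]$ and $y_0=8\ln(1/B)$. Then $y_0\le t/2$, and $By_0\le1$ for large $m$. If $y\le y_0$, then $y-y'\le By^2/2$ and $y'\ge y/2$. If $y>y_0$, then $y'\ge y_0/2$, so $e^{-y'}\le B^2e^{-y'/2}$. In both cases,
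$$0\le\cos^{\alpha(\tau)}\omega-p_\tau(\omega)\le CB\cos^{\alpha(\tau)/2}\omega.$$
Since $\int_{-\pi/2}^{\pi/2}\cos^\alpha\omega\,d\omega\sim\sqrt{2\pi/\alpha}$, the conditional distribution function of $\Theta$ is uniformly within $O(B)$ of $\Pi_{\alpha(\tau)}$. The same estimate gives
$$S(e^{W(\tau)})\sim e^{-\tau}(2\pi\alpha(\tau))^{-1/2}.$$

*The margins.* Define $\tau(t)$ by $q(t)=e^{W(\tau(t))}$. Then
$$\tau(t)+\tfrac12\ln\big(2\pi\alpha(\tau(t))\big)=t+o(1).$$
The function $\ln\alpha$ is nondecreasing and its slope tends to zero. Hence $\tau(t)\sim t$ and $\tau(t+x)-\tau(t)\to x$. Also, for large $t$, $|\tau(t+x)-\tau(t)|\le|x|+1$ whenever $|x|\le t/4$.

Put $\alpha_m=\alpha(\tau(t))$, which tends to infinity. Then $\alpha_m\{q(t+x)/q(t)-1\}\to x$, so $X_0$ is in the Gumbel domain of attraction.

The derivative of $\Pi_\alpha(\omega)$ with respect to $\ln\alpha$ is bounded by twice the mean of $-\alpha\ln\cos\omega$ under $\Pi_\alpha$, and this mean is $O(1)$. Therefore, for $|x|\le t/4$, the distribution function $\Pi^x$ of $\Theta$ given $X_0>q(t+x)$ satisfies
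$$\|\Pi^x-\Pi_{\alpha_m}\|=O\big(B(1+|x|)\big).\tag{16}$$

*The joint law.* For large $m$, set $\theta_m=2\lambda/\sqrt{\alpha_m}$. For $u,v>0$ and any $\omega$, the event $\{X_0>u\text{ or }X_{\theta_m}>v\}$ contains
$$\{X_0>u,\ \Theta\le\omega\}\cup\{X_{\theta_m}>v,\ \Theta>\omega\}.$$
The two events coincide for one value of $\omega$, because $\cos(\omega-\theta_m)/\cos\omega$ is increasing on $(-\pi/2,\pi/2)$. By symmetry,
$$\ell_m(x,y)=\max_\omega\{e^{-x}\Pi^x(\omega)+e^{-y}\Pi^y(\theta_m-\omega)\}.$$
Let $\ell_m^*$ be the same maximum with $\Pi_{\alpha_m}$ in place of $\Pi^x$ and $\Pi^y$. As a function of $(e^{-x},e^{-y})$, it is convex, homogeneous of degree one, and lies between the maximum and the sum of its arguments. Hence $e^{-\ell_m^*}$ is a max-stable distribution function with standard Gumbel margins (Pickands, 1981).

Both $\ell_m$ and $\ell_m^*$ are at least $\max(e^{-x},e^{-y})$, and $(1+|x|)e^{-x}\exp(-e^{-x})$ is bounded. So (16) gives $e^{-\ell_m}-e^{-\ell^*_m}=O(B)$ on $[-t/4,t/4]^2$. Applying (2) with $L=t/4$, we obtain $\|F_m-e^{-\ell_m^*}\|=O(B)$.

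Finally, $0\le e^{-\alpha\omega^2/2}-\cos^\alpha\omega\le C\alpha\omega^4e^{-\alpha\omega^2/2}$ for $|\omega|\le1$, and the remaining tails are exponentially small in $\alpha$. Hence $\Pi_\alpha(r/\sqrt\alpha)=\Phi(r)+O(1/\alpha)$ uniformly in $r$. By (1),
$$\ell_m^*(x,y)=G(x,y,\lambda)+O\big((e^{-x}+e^{-y})/\alpha_m\big).$$
Thus $\|F_m-H_\lambda\|=O(B+1/\alpha_m)$, and $\alpha_m\ge\alpha(t/2)$ for large $m$. This proves the bound on $D_m$. Together with the convergence of the margins, it also proves (A). ∎
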